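# How far can the solution of the Lagrangean dual be speeded up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Orlin solve a linear program with $m$ side constraints and input size $L$ using $O(mL)$ calls to the Lagrangean subproblem. We determine this number of calls up to a logarithmic factor, and up to a constant factor when $L$ is polynomial in $m$. We take $L$ to be the length of the whole input, written as a list of its nonzero entries. We consider algorithms that reach the feasible set of the subproblem only by solving it for multipliers of their choice. For $L\ge Cm\log m$, with $C$ an absolute constant, every such algorithm, randomized or not, needs $\Omega(mL/\log L)$ calls to find the optimal value. Conversely, if the computation between calls is unrestricted, $O(mL/\log m)$ calls solve any feasible problem with at most $m$ bounded subproblems. We also construct instances with $2m$ variables, $O(m)$ inequalities and $L=O(m\log^2m)$ that need $\Omega(m^2)$ calls even if the subproblem may be solved for arbitrary linear objectives. The earlier lower bounds known to us are at most linear in the input length. We apply the results to 0–1 programs, cost splitting and variable relaxation.

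*Key words:* Lagrangean relaxation, oracle complexity, lower bound, sparse linear program.

## 1. Introduction

Since the work of Held and Karp [9] and Geoffrion [7], Lagrangean relaxation has been a standard way to exploit structure in optimization. One prices out $m$ side constraints and repeatedly solves the easier subproblem that remains. Bertsimas and Orlin [2] showed that Vaidya's cutting plane method [15], applied to the multipliers, needs only $O(mL)$ subproblem calls, where $L$ is the input size. This count underlies their running times for a long list of combinatorial problems. Later cutting plane methods [10, 12] have reduced the arithmetic between calls, but not the order of the number of calls.

At first sight the count is known to be optimal. Nemirovski and Yudin [14] proved that minimizing a convex function of $m$ variables within $\varepsilon$ takes $\Omega(m\log(1/\varepsilon))$ subgradient evaluations, and Braun, Guzmán and Pokutta [3] gave an information-theoretic treatment that covers randomized algorithms. Their hard families, however, have $2^{\Omega(m\log(1/\varepsilon))}$ members, so a typical member takes $\Omega(m\log(1/\varepsilon))$ bits to write down. In terms of the input length, these arguments cannot give more than $\Omega(L)$ calls, which leaves a gap of a factor $m$.

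Other lower bounds do not close this gap. That of Klein and Young [11], for approximate Dantzig–Wolfe methods, is sublinear in the size of the instance. That of Dong et al. [6], for decomposable functions, is of the Nemirovski–Yudin type. Dadush, Végh and Zambelli [5] show that no bound in terms of the dimension alone is possible for deterministic algorithms with a separation oracle, which is a different question. It was therefore conceivable that every linear program could be solved with a number of calls nearly linear in its length.

In this paper we show that the factor $m$ is necessary. The input is written as a list of its nonzero entries, and the feasible set of the subproblem is accessible only through calls. We prove three results.

1. For $m\ge20$ and $L\ge Cm\log m$, finding the optimal value takes $\Omega(mL/\log L)$ calls to the Lagrangean subproblem (Theorem 1). This holds for randomized algorithms, even though each call returns a complete optimal solution.
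2. For $L$ of order $m\log^2m$, it takes $\Omega(m^2)$ calls even if the algorithm may optimize any linear objective over the feasible set of the subproblem (Theorem 2).
3. A feasible problem with $N$ bounded subproblems can be solved with $O((m+N)L/\log(m+N))$ calls in total, against $O(N(m+N)L)$ in [2] (Theorem 3). This algorithm is not polynomial, because it enumerates possible inputs between calls.

Hence, for $N\le m$ and $Cm\log m\le L\le m^{O(1)}$, the optimal number of calls is $\Theta(mL/\log m)$ (Theorem 4).

Both lower bounds rest on a sequence of hidden sparse inequalities. Each one takes few bits to describe and about $m$ calls to find, and finding it uncovers the search for the next. Hiding one index among $m$ and nesting problems at decreasing scales are classical devices [14]. Concealing a layer until the previous one has been guessed was used by Chakrabarty et al. [4] for submodular minimization. What is new here is that all the layers search the same $m$ coordinates, inside one explicit linear program of small size. The upper bound applies a halving argument of Moshkov [13] and Hegedüs [8] to a certificate supplied by linear programming duality.

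Section 2 develops the bounds. Section 3 carries them over to other problem types treated in [2]. Section 4 discusses their scope and some open questions.

## 2. The development of the bounds

### 2.1. The model

Consider the linear program

$$(\mathrm P_1)\qquad z=\min\ cx\quad\text{subject to}\quad Ax=b,\quad x\in S,$$

where $A$ has $m$ rows and $S$ is a polytope described by linear inequalities and equations. All data are integers. The input lists the nonzero entries of $A$, $b$, $c$ and of the system describing $S$, giving the position and value of each in binary. Let $L$ be an upper bound on its length. Subdeterminants of the data are then at most $2^{O(L)}$, so this is a legitimate choice of $L$ in [2]. Logarithms are to base 2.

An algorithm is given $A$, $b$, $c$ and $L$, but not the description of $S$. It learns about $S$ through one of two kinds of calls.

- In a *Lagrangean call* it chooses $y\in\mathbb R^m$ and receives a minimizer of $(c-yA)x$ over $S$. The method of [2] makes only calls of this kind.
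- In a *general call* it chooses any linear objective $f$ and receives a minimizer of $f$ over $S$.

We count calls in the worst case, and other computation is free. A randomized algorithm must be correct with probability at least $2/3$ on every instance. In the lower bounds, ties are broken by returning the lexicographically smallest minimizer, which is an extreme point. The upper bound allows any rule.

We state the lower bounds for the optimal value $z$. They also apply to finding an optimal primal solution or optimal multipliers, since either one yields $z$ after at most one more call.

### 2.2. Linear programs with hidden rows

We first isolate the argument common to the two examples. Let $d\ge7$ and $k=\lceil\log d\rceil$. Let $i_1,\dots,i_d$ be a random sequence with finitely many possible values, and let $S^0$ be a fixed polytope or finite set. For $t=1,\dots,d$, let *row $t$* be a linear inequality determined by $i_1,\dots,i_t$. Let $S^r$ consist of the points of $S^0$ that satisfy rows $1,\dots,r$.

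The data $A,b,c$ do not depend on the sequence. We write $z^r$ for the value of $(\mathrm P_1)$ with $S=\operatorname{conv}(S^r)$, and assume that this problem is feasible.

Fix a family of permitted objectives, and let $x(f,r)$ be the lexicographically smallest minimizer of $f$ over $S^r$. Since the sets are nested,

$$r\le r'\ \text{ and }\ x(f,r)\in S^{r'}\quad\Longrightarrow\quad x(f,r')=x(f,r).\tag{1}$$

We assume two conditions, for some $0<p\le1/20$.

**(a)** For every sequence, $z^{d-1}\ne z^d$.

**(b)** For every permitted $f$, every $0\le r<d$, every value of $i_1,\dots,i_r$ and every $1\le g\le d-r$,

$$\Pr\{x(f,r)\text{ violates row }r+g\mid i_1,\dots,i_r\}\le p\,4^{-\min(g-1,\,k)}.$$

Suppose that an algorithm makes at most $Q\le d/(20p)$ calls and is correct on all the instances $S^{d-1}$ and $S^d$. We derive a contradiction.

Run the algorithm on $S^d$, and compute its answers using a counter $r$ that starts at $0$. While a call $f$ is pending, a *step* examines $x(f,r)$ and does one of two things.

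- If $x(f,r)\in S^d$, this point is returned and the step has *length* $0$. By (1), it is the correct answer.
- Otherwise, let $t$ be the first row that $x(f,r)$ violates. The step has length $t-r$, the counter becomes $t$, and the call remains pending.

There are at most $T=Q+d\le d/(10p)$ steps.

If the counter never reaches $d$, then by (1) all the answers are also the answers for $S^{d-1}$. The algorithm then gives the same output on both instances, and by (a) it errs on one of them. For each sequence, it is correct on both with probability at least $1/3$. We can therefore fix its random choices so that the counter reaches $d$ with probability at least $1/3$ over the sequence. We now bound this probability from above.

*Steps longer than $k$.* Suppose such a step, made for the call $f$, moves the counter from $r$ to $t$. Put $r'=t-k-1\ge r$. The point $x(f,r)$ satisfies all rows before $t$, so it equals $x(f,r')$.

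Every earlier answer lies in $S^d$ and was computed with the counter at most $r'$. By (1), it is also the answer for $S^{r'}$. Hence $f$ is one of the first $Q$ calls that the algorithm makes on $S^{r'}$, and these calls are determined by $i_1,\dots,i_{r'}$.

By (b) with $g=k+1$, the probability that $x(f,r')$ violates row $t$ for one of these calls is at most $Qp4^{-k}$. Summing over $t$, a step longer than $k$ occurs with probability at most

$$dQp\,4^{-k}\le\frac1{20}.\tag{2}$$

*Runs with no step longer than $k$.* Fix a list of lengths $g_1,\dots,g_T\in\{0,\dots,k\}$ with sum $d$, padding shorter runs with zeros. Put $r_j=g_1+\dots+g_j$.

Simulate the algorithm as if its steps had these lengths. The objective $f_j$ pending at step $j$ is then a function of $i_1,\dots,i_{r_{j-1}}$, because every earlier answer has the form $x(f,r)$ with $r\le r_{j-1}$. For $g_j>0$, let $E_j$ be the event that $x(f_j,r_{j-1})$ violates row $r_j$. If the simulation makes no permitted call at step $j$, let $E_j$ be empty.

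The event $E_j$ is determined by $i_1,\dots,i_{r_j}$. By (b), its probability given $i_1,\dots,i_{r_{j-1}}$ is at most $p4^{1-g_j}$. The actual run has the chosen lengths only if all these events occur, which has probability at most $\prod_{j:g_j>0}p4^{1-g_j}$.

Multiply this product by $2^{\sum_jg_j-d}=1$ and sum over all lists. The total is at most

$$2^{-d}\Big(1+\sum_{g\ge1}2^g\,p\,4^{1-g}\Big)^T=2^{-d}(1+4p)^T\le\Big(\frac{e^{0.4}}2\Big)^d<0.13.\tag{3}$$

The bounds (2) and (3) add up to less than $1/3$, which is the desired contradiction. We have proved:

**Lemma 1.** *Under conditions (a) and (b), every randomized algorithm that uses permitted objectives and finds the optimal value on the instances $S^{d-1}$ and $S^d$ makes more than $d/(20p)$ calls in the worst case.* □

**Remark.** When $S^0$ is a polytope, the lemma still holds if each call also returns a suitable optimal dual solution of the subproblem. Let $r(f)$ be the least $r$ for which $x(f,r)$ equals the primal answer. Return an optimal dual solution of $\min\{f(x):x\in S^{r(f)}\}$, chosen by a fixed rule and extended by zeros. If a call is answered with the counter at $r$, then $r(f)\le r$. The enlarged answer is thus determined by $f$ and $i_1,\dots,i_r$, and it is the same for all the instances $S^{r'}$ with $r'\ge r$. The proof uses nothing else about the answers.

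### 2.3. A lower bound for Lagrangean calls

Let $d\ge m\ge20$ and $\rho=1/(3m)$. Let $i_1,\dots,i_d$ be independent and uniform in $\{1,\dots,m\}$. The variables are $w_1,\dots,w_m$, $u_1,\dots,u_d$ and $D_1,\dots,D_d$, and we put $D_0=0$. The polytope $S^0$ is given by

$$w\ge0,\qquad\sum_{j=1}^mw_j=D_d,\qquad D_{s-1}\le D_s,\qquad D_{s-1}\le u_s\le D_d\quad(s=1,\dots,d),\tag{4}$$

$$\nu(x):=\sum_{s=1}^d2^s(D_s-D_{s-1})\le1.\tag{5}$$

Row $t$ is

$$u_t\ge w_{i_t}.\tag{6}$$

With $w_{m+1}=w_1$, the problem is

$$\min\ \sum_{s=1}^d\rho^s(u_s-w_1)\quad\text{subject to}\quad w_j-w_{j+1}=0\ \ (j=1,\dots,m),\quad x\in S.\tag{7}$$

*The input size.* The powers in (5) and (7) need not be written out. Add variables $G_s$ and $H_s$ to the description of $S^0$, with $G_{d+1}=H_{d+1}=0$ and

$$G_s=D_s-D_{s-1}+2G_{s+1},\qquad 3mH_s=u_s-w_1+H_{s+1}\qquad(s=1,\dots,d).$$

Then (5) reads $2G_1\le1$, and the objective is $H_1$. The new variables are fixed linear functions of the old ones, so we omit them from the analysis. The program has $O(d)$ nonzero entries, each at most $3m$ in absolute value. Its length is $O(d\log d)$.

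*The permitted objectives.* The coefficients of each side constraint sum to zero. Every Lagrangean objective therefore has the form

$$f(x)=\sum_{s=1}^d\rho^su_s-\sum_{j=1}^m\pi_jw_j,\qquad\text{where}\quad\sum_{j=1}^m\pi_j=\sum_{s=1}^d\rho^s.\tag{8}$$

Fix $r<d$. Let $K^r$ be the convex cone defined by (4) and rows $1,\dots,r$, so that $S^r=\{x\in K^r:\nu(x)\le1\}$. Define a point $e\in K^r$ by

$$w_j=\frac1m,\qquad D_s=\begin{cases}0,&s\le r,\\1,&s>r,\end{cases}\qquad u_s=\begin{cases}1/m,&s\le r,\\0,&s=r+1,\\1,&s>r+1.\end{cases}$$

It satisfies the side constraints, and $\nu(e)=2^{r+1}$. Put $\beta=\sum_{s=r+2}^d\rho^s$. Then $\beta\le\rho^{r+1}/(3m-1)<\rho^{r+1}/(2m)$. Hence, for every objective (8),

$$f(e)=\sum_{s=1}^d\rho^s\Big(u_s-\frac1m\Big)\le\beta-\frac{\rho^{r+1}}m<-\beta.\tag{9}$$

*Condition (a).* For $S=S^d$, every feasible point of (7) has $u_s\ge w_1$ for all $s$, and the origin is feasible. Thus $z^d=0$. For $S=S^{d-1}$, take $r=d-1$ above. The point $2^{-d}e$ is feasible and has negative cost by (9), so $z^{d-1}<0$.

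*Condition (b).* We establish two properties of $x=x(f,r)$.

First, $D_{r+1}=D_d$. Suppose instead that $\Delta=D_d-D_{r+1}>0$. Form $x'$ from $x$ by raising $D_s$ to $D_d$ for $s\ge r+1$, and raising $u_s$ to $D_d$ for $s\ge r+2$. Then $x'\in K^r$. Each of these $u_s$ was at least $D_{r+1}$, so $f(x')\le f(x)+\beta\Delta$. Moreover,

$$\nu(x)-\nu(x')=\sum_{s\ge r+2}(2^s-2^{r+1})(D_s-D_{s-1})\ge2^{r+1}\Delta.$$

It follows that $x'+\Delta e\in S^r$. By (9), this point has a smaller objective value than $x$, a contradiction.

Second, at most one index $j$ has $w_j>D_r$. Optimality gives $u_s=\max(D_{s-1},w_{i_s})$ for $s\le r$. Suppose that both $w_j$ and $w_{j'}$ exceed $D_r$. Add $\varepsilon$ to $w_j$ and to every $u_s$ with $s\le r$ and $i_s=j$. Subtract $\varepsilon$ from $w_{j'}$ and from every $u_s$ with $s\le r$ and $i_s=j'$. The resulting point lies in $S^r$ for all small $\varepsilon$ of either sign. This is impossible, because $x$ is an extreme point.

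By the first property, $u_t\ge D_{t-1}=D_d\ge w_j$ for all $t\ge r+2$ and all $j$. So $x$ satisfies every row after row $r+1$. It violates row $r+1$ only if $w_{i_{r+1}}>u_{r+1}\ge D_r$. By the second property, this has probability at most $1/m$.

Condition (b) thus holds with $p=1/m$, and Lemma 1 gives more than $md/20$ calls. If $L\ge Cm\log m$ for a large enough constant $C$, we can choose $d\ge m$ of order $L/\log L$ so that the input has length at most $L$. This proves:

**Theorem 1.** *There is a constant $C$ such that the following holds for $m\ge20$ and $L\ge Cm\log m$. Every randomized algorithm that uses Lagrangean calls to find the optimal value of feasible instances of $(\mathrm P_1)$, with $m$ side constraints and input length at most $L$, makes $\Omega(mL/\log L)$ calls in the worst case.* □

### 2.4. A lower bound for general calls

The preceding example is easy if general calls are allowed. An objective that forces $D_{d-1}=0$, concentrates $w$ on one index $j$ and minimizes $u$ reveals every $t$ with $i_t=j$. We now hide the rows in a way that resists every objective.

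Let $m\ge35$, $d=\lfloor m/5\rfloor$ and $k=\lceil\log d\rceil$. Let $i_1,\dots,i_d$ be a uniformly random sequence of *distinct* elements of $\{1,\dots,m\}$. The variables are $a,w\in\mathbb R^m$, and $S^0$ is given by

$$0\le a_j\le1,\qquad\sum_ja_j\le d,\qquad w_j\ge0,\qquad\sum_jw_j\le1.\tag{10}$$

Row $t$ is

$$w_{i_t}\le\sum_{s=\max(1,\,t-k)}^{t-1}(1-a_{i_s}),\tag{11}$$

where the sum is empty for $t=1$. The problem is

$$\min\ \sum_ja_j\quad\text{subject to}\quad a_j+mw_j=1\ \ (j=1,\dots,m),\quad(a,w)\in S.\tag{12}$$

There are $O(m)$ inequalities and $O(m\log m)$ nonzero entries, each at most $m$ in absolute value. The input length is $O(m\log^2m)$.

*Condition (a).* Let $S=S^r$. Row 1 forces $w_{i_1}=0$, and a side constraint then forces $a_{i_1}=1$. By induction, $w_{i_t}=0$ and $a_{i_t}=1$ for all $t\le r$, so the cost is at least $r$. This cost is attained by

$$(a_j,w_j)=\begin{cases}(1,0),&j\in\{i_1,\dots,i_r\},\\(0,1/m),&\text{otherwise}.\end{cases}\tag{13}$$

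Thus $z^r=r$.

*Condition (b).* Let $f$ be arbitrary, and let $(a,w)=x(f,r)$. Call an index *fresh* if it is not among $i_1,\dots,i_r$. Variables with fresh indices occur in none of the rows $1,\dots,r$.

Since $(a,w)$ is an extreme point of $S^r$, at most one fresh index has $w_j>0$. Otherwise we could move weight between two of them in either direction. For the same reason, at most one fresh index has $0<a_j<1$. Together with $\sum_ja_j\le d$, this shows that at most $d$ fresh indices have $a_j>0$.

Suppose that $(a,w)$ violates row $t=r+g$. Then $w_{i_t}>0$. Also $a_{i_s}>0$ for every $s$ in the sum in (11), because $w_{i_t}\le1$. Exactly $\min(g-1,k)$ of these values of $s$ exceed $r$.

Given its predecessors, each $i_s$ with $s>r$ is uniform over at least $m-d$ indices, all of them fresh. The probability of a violation is therefore at most

$$\Big(\frac d{m-d}\Big)^{\min(g-1,k)}\frac1{m-d}\le\frac{4^{-\min(g-1,k)}}{m-d}.$$

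Lemma 1 applies with $p=1/(m-d)$ and gives more than $d(m-d)/20$ calls. The optimal values are integers, so an estimate with error less than $1/2$ determines them. We obtain:

**Theorem 2.** *For every $m\ge35$ there is a family of feasible instances of $(\mathrm P_1)$ with $2m$ variables, $m$ side constraints and input length $O(m\log^2m)$, in which $S$ is described by $O(m)$ inequalities with coefficients in $\{0,\pm1\}$. Every randomized algorithm that uses general calls to find their optimal value, even with an error less than $1/2$, makes $\Omega(m^2)$ calls in the worst case.* □

For $L$ of order $m\log^2m$, this is $\Omega(mL/\log^2m)$.

### 2.5. An algorithm with fewer calls

We now show that the logarithm in Theorem 1 is not an artifact of the proof. We treat the more general problem

$$(\mathrm P_2)\qquad z=\min\ \sum_{h=1}^Nc_hx_h\quad\text{subject to}\quad\sum_{h=1}^NA_hx_h=b,\quad x_h\in\operatorname{conv}(S_h).$$

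Each $S_h$ is a polytope or the set of integer points of a polytope, and the problem is feasible. Put $Y=\mathbb R^m$. We also allow side constraints of the form "$\ge$", in which case $Y=\mathbb R^m_+$. By linear programming duality,

$$z=\max_{y\in Y}\Big[yb+\sum_h\theta_h(y)\Big],\qquad\theta_h(y)=\min_{x\in S_h}(c_h-yA_h)x.$$

A Lagrangean call is now a pair $(h,y)$. It solves one subproblem and in particular reveals $\theta_h(y)$. Put $q=m+2N$.

The algorithm maintains the set of *candidates*. These are the tuples $(S_1,\dots,S_N)$ that have an input of length at most $L$, satisfy the assumptions above, and agree with all the values observed so far. Initially there are fewer than $2^{L+1}$ of them. The algorithm works in phases. Let $M$ be the number of candidates at the start of a phase.

Suppose that for some pair $(h,y)$ no value of $\theta_h(y)$ is shared by more than $M/2$ candidates. Then the phase consists of this one call, and at most $M/2$ candidates survive.

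Otherwise every pair has a majority value $\hat\theta_h(y)$. We construct a set $\mathcal T$ of at most $q$ calls with the following property:

> If the true instance agrees with the majority values on $\mathcal T$, then the answers to these calls yield optimal primal and dual solutions.

*Construction of $\mathcal T$.* Let $\mathcal A_h$ be the finite set of affine functions $y\mapsto(c_h-yA_h)x$, where $x$ is an extreme point of $\operatorname{conv}(S_h)$ for some candidate. Call an interior point of $Y$ *generic* for $h$ if distinct members of $\mathcal A_h$ take distinct values there. The generic points form finitely many open cells whose closures cover $Y$.

On the closure of a cell, the function $\theta_h$ of each candidate coincides with one member of $\mathcal A_h$. The candidates in the majority at one point of the cell all have the same member. So $\hat\theta_h$ also coincides with this member on the closure. Let $\mathcal B_h$ be the set of members arising in this way. For each $\ell\in\mathcal B_h$, fix a generic point $y_\ell$ with $\hat\theta_h(y_\ell)=\ell(y_\ell)$.

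If some $\hat\theta_h$ is not concave on $Y$, let $\mathcal T$ consist of three calls that witness this. No candidate agrees with the majority on all three, so the required property holds vacuously.

Assume now that every $\hat\theta_h$ is concave. A concave function lies below any affine function with which it agrees on an open set, so $\hat\theta_h=\min_{\ell\in\mathcal B_h}\ell$ on $Y$. Consider the linear program

$$\max\ yb+\sum_h\sigma_h\quad\text{subject to}\quad\sigma_h\le\ell(y)\ \ (\ell\in\mathcal B_h,\ h=1,\dots,N),\quad y\in Y.\tag{14}$$

If (14) is unbounded, choose $y$ such that $yb+\sum_h\hat\theta_h(y)$ exceeds the optimal value of every candidate. Let $\mathcal T$ consist of the $N$ calls $(h,y)$. Again no candidate agrees with the majority on $\mathcal T$.

Otherwise, let (14) have value $\hat z$, attained at $y^*$. A basic optimal solution of its dual gives weights $\lambda_{h\ell}\ge0$, at most $m+N$ of them positive, such that

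$$\sum_{\ell\in\mathcal B_h}\lambda_{h\ell}=1\ \text{ for all }h,\qquad yb+\sum_{h,\ell}\lambda_{h\ell}\,\ell(y)\le\hat z\ \text{ for all }y\in Y.\tag{15}$$

Let $\mathcal T$ consist of the $N$ calls $(h,y^*)$ and the calls $(h,y_\ell)$ with $\lambda_{h\ell}>0$.

Suppose the true instance agrees with the majority on $\mathcal T$. Its dual objective at $y^*$ is then $\hat z$. By genericity, the solution $x_{h\ell}$ returned at $(h,y_\ell)$ satisfies $(c_h-yA_h)x_{h\ell}=\ell(y)$ for all $y$. Put $x_h=\sum_\ell\lambda_{h\ell}x_{h\ell}$. Then (15) becomes

$$\sum_hc_hx_h+y\Big(b-\sum_hA_hx_h\Big)\le\hat z\qquad\text{for all }y\in Y.$$

Hence $(x_1,\dots,x_N)$ satisfies the side constraints and costs at most $\hat z$. By weak duality, it and $y^*$ are optimal.

*The order of the calls.* Following [8, 13], we make the calls of $\mathcal T$ greedily. Among the candidates that agree with the majority on the calls already made in this phase, the next call is one on which the most candidates disagree with the majority. Let $n_j$ be the number that disagree at the $j$th call.

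The greedy rule gives $n_1\ge n_2\ge\cdots$. These numbers count disjoint sets, so $n_j\le M/j$. Also $n_j<M/2$, by the definition of a majority.

The phase ends as soon as an observed value differs from the majority value. If this happens at the $j$th call, at most $M/\max(2,j)$ candidates survive. If it never happens, the problem is solved.

Every phase but the last thus makes some number $j\le q$ of calls and lowers $\log M$ by at least $\log\max(2,j)$. For $1\le j\le q$ we have $j/\log\max(2,j)\le2q/\log q$. The true instance always remains a candidate, so the total number of calls is at most $q+2q(L+1)/\log q$. Therefore:

**Theorem 3.** *For feasible instances of $(\mathrm P_2)$ with bounded subproblems and input length at most $L$, a deterministic algorithm with unrestricted computation between calls finds the optimal value, optimal multipliers and an optimal primal solution with*

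$$O\Big(\frac{(m+N)L}{\log(m+N)}\Big)$$

*Lagrangean calls in total.* □

The instances of Theorem 1 can be padded with $N-1$ subproblems of the form $S_h=\{0\}$. After enlarging $C$ if necessary, the two theorems combine to give:

**Theorem 4.** *Fix $\gamma>1$, and let $m\ge20$, $1\le N\le m$ and $Cm\log m\le L\le m^\gamma$. For feasible instances of $(\mathrm P_2)$ with bounded subproblems and input length at most $L$, the least worst-case number of Lagrangean calls needed to find the optimal value is*

$$\Theta\Big(\frac{mL}{\log m}\Big).$$

*This holds for both deterministic and randomized algorithms, with constants depending only on $\gamma$.* □

## 3. Applications

Bertsimas and Orlin apply their technique to several other forms of problem. We show what the preceding bounds give for three of them.

### 3.1. Lagrangean relaxation of 0–1 programs

In [2, Theorem 4], $S$ is a set of integer points and the side constraints are inequalities. The value of the Lagrangean dual is the minimum of $cx$ over the points of $\operatorname{conv}(S)$ that satisfy the side constraints [7].

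In Section 2.4, require $a$ and $w$ to be 0–1 vectors. Add a 0–1 variable $v$ of cost $(m+1)^d$, and replace the side constraints by

$$a_j+mw_j+v\ge1\qquad(j=1,\dots,m).$$

The variable $v$ makes the integer program feasible. The input length remains $O(m\log^2m)$. Condition (b) holds as before, since every 0–1 point of (10) has at most one positive $w_j$ and at most $d$ positive $a_j$.

For condition (a), take a point of $\operatorname{conv}(S^r)$ that satisfies the side constraints, and put $\delta_t=1-a_{i_t}$. By (11),

$$\delta_t\le v+m\sum_{s<t}\delta_s\qquad(t\le r).$$

By induction, $\sum_{t\le r}\delta_t\le v((m+1)^r-1)/m\le v(m+1)^d$. The cost is therefore at least $r$.

The point (13), with $v=0$, costs exactly $r$. It is a convex combination of points of $S^r$ that have the same $a$ and in which $w$ is zero or a unit vector with a fresh index. Hence $z^r=r$.

Computing the Lagrangean dual of these 0–1 programs thus takes $\Omega(m^2)$ calls, even general ones. By Theorem 3, $O(mL/\log m)$ calls suffice whenever $S$ is bounded and the dual value is finite.

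### 3.2. Cost splitting

The cost splitting method of [2, Theorem 3] minimizes over an intersection $S_1\cap\dots\cap S_K\subseteq\mathbb R^n$ with $O(K^2nL)$ optimizations over the individual sets.

Take $K=2$ and $n=2m$. Let $S_1$ be the polytope $S$ of Section 2.4, and let

$$S_2=\{(a,w)\in[0,1]^{2m}:a_j+mw_j=1\text{ for all }j\}.$$

By Theorem 2, $\Omega(n^2)$ optimizations over $S_1$ are needed although $L=O(n\log^2n)$, even if $S_2$ is given explicitly. For two polytopes and this input length, the bound of [2] cannot be improved by more than a factor of order $\log^2n$.

On the same instances, $O(n)$ calls suffice if a routine returns a violated inequality from the description of $S_1$. One simply adds the violated inequalities one at a time. Bertsimas and Orlin favor cost splitting when separation is harder than optimization. Here the optimization oracle is provably the weaker one, by a factor of order $n$.

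For $K\ge2$ polytopes with a common point, the split problem is of type $(\mathrm P_2)$ with $N=K$ and $m=(K-1)n$. Theorem 3 solves it with $O(KnL/\log(Kn))$ calls. The method of Dong et al. [6] also saves a factor $K$ for this problem, up to logarithms, and runs in polynomial time.

### 3.3. Variable relaxation

In [2, Theorem 5], as in Benders decomposition [1], there are $m$ complicating variables. A call fixes their values and returns optimal primal and dual solutions of the remaining linear program. The method of [2] makes $O(mL)$ calls.

Write the instance of Section 2.3 as $\min\{cx:Ax=0,\ Bx\ge h\}$. For $S^{d-1}$, repeat one of the fixed inequalities in place of row $d$, so that $B$ always has the same dimensions. The dual problem is

$$\max\ \mu h\quad\text{subject to}\quad\mu B+yA=c,\quad\mu\ge0.$$

Regard $y$ as the complicating variables, with $A$ and $c$ known and $B$ accessible only through calls. For fixed $y$, the remaining program is the dual of our Lagrangean subproblem. A call is therefore a Lagrangean call that also returns a dual solution.

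Theorem 1 and the remark after Lemma 1 show that $\Omega(mL/\log L)$ calls are needed for $L\ge Cm\log m$. Passing to the form used in [2], with nonnegative variables and inequalities, changes $m$ and $L$ only by constant factors.

### 3.4. Summary of bounds

Table 1 collects the results. The upper bounds in the third column assume feasibility and bounded subproblems, and do not restrict the computation between calls.

**Table 1.** Number of subproblem calls

| Problem | Bound in [2] | Upper bound here | Lower bound here | Range of the lower bound |
|---|---|---|---|---|
| One subproblem | $O(mL)$ | $O(mL/\log m)$ | $\Omega(mL/\log L)$ | $L\ge Cm\log m$ |
| $N\le m$ subproblems | $O(NmL)$ | $O(mL/\log m)$ | $\Omega(mL/\log L)$ | $L\ge Cm\log m$ |
| 0–1 subproblem | $O(mL)$ | $O(mL/\log m)$ | $\Omega(mL/\log^2m)$ | $L$ of order $m\log^2m$ |
| Intersection of two polytopes | $O(nL)$ | $O(nL/\log n)$ | $\Omega(nL/\log^2n)$ | $L$ of order $n\log^2n$ |
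| Complicating variables | $O(mL)$ | — | $\Omega(mL/\log L)$ | $L\ge Cm\log m$ |

## 4. Concluding remarks

For a single subproblem, the $O(mL)$ calls of Bertsimas and Orlin are optimal up to a logarithmic factor, even when $L$ measures the whole input. For sparse problems with about as many side constraints as variables, the number of calls can be nearly quadratic in the input length.

The lower bounds count calls to a solver used as a black box. They do not restrict algorithms that read the description of $S$, or that are told the slacks of all its inequalities. They do not exclude savings from reoptimization within the solver, and they are not claimed for particular subproblems such as spanning trees or network flows. They also depend on the sparse encoding, since our matrices have quadratic size when their zeros are written out.

Three questions remain open.

1. Does the lower bound for general calls extend to inputs much longer than $m\log^2m$?
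2. Can the number of calls in Theorem 3 be attained in polynomial time, at least to the extent of removing the factor $N$?
3. What is the optimal number of calls when $N$ is much larger than $m$?
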